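# Transformers Implement Temporal Difference Learning by Reshaping Rewards: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer with frozen parameters can estimate the value function of a new task from a trajectory placed in its prompt. Wang et al. (2025a) explained this by proving that the layers of a particular linear transformer carry out preconditioned batch temporal difference learning. We prove their theorem, at full strength, in a few lines: each layer reshapes the rewards in the prompt by a linear potential, and potentials add. The same computation handles their other constructions. We also prove their invariant set theorem for pretraining without evaluating any gradient, and obtain an invariant set at every depth along the way.

## 1 Introduction

In in-context reinforcement learning, an agent adapts to a task by reading its own experience while its parameters stay frozen. Any learning must therefore take place inside the forward pass. For policy evaluation, Wang et al. (2025a) identified what this learning can be. Their main theorem gives explicit weights for which $l$ layers of linear attention compute $l$ iterations of batch temporal difference learning (TD; Sutton, 1988), with an arbitrary preconditioner at each iteration. Their second theorem gives a small family of one-layer transformers that contains weights implementing TD and is preserved by the expected pretraining update.

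Both original proofs take several pages of matrix calculations. We ask two questions.

- **(Q1)** How little is needed to see that the forward pass is TD?
- **(Q2)** Which properties of the transformer does the invariant set depend on?

This work makes three contributions.

First, we prove the main theorem with **one formula for a layer and one sum over the layers**. The formula is the same for every column of the prompt, the query included. We never track how the TD errors of the algorithm evolve, and the TD recursion is read off at the end. This answers (Q1).

Second, we deduce the invariant set theorem from two facts. The output does not depend on the choice of orthonormal coordinates for the features, and a one-layer transformer ignores most of its parameters. This answers (Q2). The first fact alone yields an invariant set for any number of layers.

Third, we obtain the constructions for residual gradient, TD($\lambda$) and average-reward TD by changing one vector in the first proof.

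Our results are numbered as in Wang et al. (2025a). The proofs use no outside results beyond linear algebra and the chain rule.

## 2 Related Works

Question (Q1) has its roots in in-context regression. The idea that attention can update the labels in place of the weights is due to von Oswald et al. (2023), and Ahn et al. (2023) treat the preconditioned case. Vladymyrov et al. (2024) use the fact that a linear attention layer applies one data-dependent linear map to all tokens. In reinforcement learning, the counterpart of updating the labels is potential-based reward shaping (Ng et al., 1999), which Wiewiora (2003) showed to be equivalent to a change of initial values. Our proof combines these ideas.

Two earlier proofs are closest to ours.

- Wang et al. (2025a) proceed through four claims. They factor the attention weights into auxiliary matrices, build an accumulator in $\mathbb R^{2d}$, show by induction that half of it vanishes, and extract the TD recursion by testing against an arbitrary query. Our partial sum equals the surviving half of their accumulator. Reading it directly from the layer makes the factorization, that induction and the testing step unnecessary.
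- He et al. (2026, Theorem 4.1), building on Cheng et al. (2024), give the shortest earlier argument we know for a theorem of this kind. It concerns a two-head kernel variant with scalar step sizes. They derive a recursion for the TD errors of the algorithm, compute each head in a lemma, and match the two recursions by induction, checking the context and the query separately. Even when adapted to one linear head, this route needs a computation for the algorithm, a computation for the network, and a comparison. Ours needs only the computation for the network.

Other constructions change the model. They use softmax attention (Xie et al., 2026a), chain of thought (Xie et al., 2026b), or a compressed prompt (Zhao et al., 2026). The last of these also writes the output as a sum of increments.

Question (Q2) belongs to the study of symmetry in training dynamics. It is classical that a symmetric update preserves the points fixed by the symmetry; see Palais (1979) for gradients and Chen et al. (2023) for neural networks. Musat et al. (2026), Wu and Cao (2026), and Ma and Sojoudi (2026) apply this principle to gradient training of transformers. Averaging over symmetries of the features appears in Ahn et al. (2023), and the choice of sign flips and permutations here is that of Wang et al. (2025a). They evaluate five blocks of the gradient and average them with the help of two lemmas. We apply the classical principle to the whole TD update, which replaces those calculations. Wang et al. (2025b) name the restriction to one layer as a shortcoming of the original theorem, and study deep transformers through the minimizers of a pretraining loss.

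## 3 Background

**Transformers and Linear Self-Attention.** A prompt is a matrix $Z_0\in\mathbb R^{(2d+1)\times(n+1)}$ with columns numbered $0,\dots,n$. The first $n$ columns are the context and column $n$ is the query. We write a column as $(x,x',y)$ with $x,x'\in\mathbb R^d$ and $y\in\mathbb R$.

An $L$-layer linear transformer has parameters $\theta=(P_l,Q_l)_{0\le l<L}$, all square matrices of size $2d+1$, and computes

$$
Z_{l+1}=Z_l+\tfrac1n P_lZ_lMZ_l^\top Q_lZ_l,\qquad M=\operatorname{diag}(I_n,0). \tag{1}
$$

If $z_0,\dots,z_n$ are the columns of $Z_l$, then $Z_lMZ_l^\top=\sum_{j<n}z_jz_j^\top$. So (1) says that every column $z$ of $Z_l$ is updated by

$$
z\;\longmapsto\; z+\frac1n\sum_{j=0}^{n-1}(z_j^\top Q_lz)\,P_lz_j. \tag{2}
$$

Let $y_{l,j}$ be the last entry of column $j$ of $Z_l$. The output is $\mathrm{TF}_L(Z_0;\theta)=-y_{L,n}$.

**Reinforcement Learning.** A policy evaluation task $(p_0,p,r,\phi)$ on a finite state space consists of an initial distribution, a transition kernel, a reward function and a feature map into $\mathbb R^d$. It generates a trajectory by $S_0\sim p_0$, $R_{j+1}=r(S_j)$ and $S_{j+1}\sim p(\cdot\mid S_j)$. Put $\phi_j=\phi(S_j)$ and fix a discount factor $\gamma$. The value estimate $s\mapsto\langle w,\phi(s)\rangle$ has TD errors

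$$
\delta_j(w)=R_{j+1}+\langle w,\gamma\phi_{j+1}-\phi_j\rangle .
$$

## 4 Transformers Implement TD(0) by Reshaping Rewards

This section answers (Q1). For arbitrary matrices $C_0,\dots,C_{L-1}\in\mathbb R^{d\times d}$, the construction of Wang et al. (2025a) is

$$
Z_0=\begin{bmatrix}\phi_0&\cdots&\phi_{n-1}&\phi_n\\ \gamma\phi_1&\cdots&\gamma\phi_n&0\\ R_1&\cdots&R_n&0\end{bmatrix},\quad
P_l^{\rm TD}=\begin{bmatrix}0&0&0\\0&0&0\\0&0&1\end{bmatrix},\quad
Q_l^{\rm TD}=\begin{bmatrix}-C_l^\top&C_l^\top&0\\0&0&0\\0&0&0\end{bmatrix}, \tag{3}
$$

where the blocks have sizes $d,d,1$.

**Theorem 1 (The layers run TD(0)).** *Let $Z_l$ evolve by (1) with the prompt and parameters (3). Then $y_{l,n}=-\langle\phi_n,w_l\rangle$ for $0\le l\le L$, where $w_0=0$ and*

$$
w_{l+1}=w_l+\frac1nC_l\sum_{j=0}^{n-1}\delta_j(w_l)\,\phi_j. \tag{4}
$$

Appendix A.1 contains the proof, which has the following meaning. Shaping by the potential $\langle u,\phi(\cdot)\rangle$ adds $\langle u,\gamma\phi_{j+1}-\phi_j\rangle$ to the reward of transition $j$. Each layer computes one TD step $u$ from the zero vector, using the rewards it is handed, and shapes those rewards by $u$. Successive shapings add up, and the original rewards shaped by $w$ are exactly the TD errors $\delta_j(w)$.

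The proof assumes nothing about the features, the rewards or the matrices $C_l$. It applies unchanged with any vector in place of $\phi_n$ in the query column. With a single layer, one block of $Q_0^{\rm TD}$ is redundant.

**Corollary 1.** *For $L=1$, Theorem 1 remains true when the block $+C_0^\top$ of $Q_0^{\rm TD}$ is replaced by zero.*

See Appendix A.2 for the proof.

## 5 Pretraining Preserves Symmetric Transformers

This section answers (Q2).

**Multi-Task Temporal Difference Learning.** Draw a random task $(p_0,p,r,\phi)$, and then a trajectory from it. Set $R=R_{n+2}$ and

$$
Z_0=\begin{bmatrix}\phi_0&\cdots&\phi_{n-1}&\phi_{n+1}\\ \gamma\phi_1&\cdots&\gamma\phi_n&0\\ R_1&\cdots&R_n&0\end{bmatrix},\qquad
Z_0'=\begin{bmatrix}\phi_1&\cdots&\phi_{n}&\phi_{n+2}\\ \gamma\phi_2&\cdots&\gamma\phi_{n+1}&0\\ R_2&\cdots&R_{n+1}&0\end{bmatrix}.
$$

The expected pretraining update is $\theta_{k+1}=\theta_k+\alpha_k\Delta(\theta_k)$, where

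$$
\Delta(\theta)=\mathbb E\Big[\big(R+\gamma\,\mathrm{TF}_L(Z_0';\theta)-\mathrm{TF}_L(Z_0;\theta)\big)\,\nabla_\theta\mathrm{TF}_L(Z_0;\theta)\Big]. \tag{5}
$$

As in the original, the expectation is taken to exist. A set $\Theta$ is *invariant* if $\theta_k\in\Theta$ implies $\theta_{k+1}\in\Theta$.

**Theoretical Analysis.** We keep the two assumptions of Wang et al. (2025a).

**Assumption 5.1.** *The feature map $\phi$ and the triple $(p_0,p,r)$ are independent.*

**Assumption 5.2.** *If $g$ is a $d\times d$ permutation matrix, or a diagonal matrix with diagonal entries $\pm1$, then $g\phi$ has the same law as $\phi$.*

Call a matrix *block scalar* if it has the form

$$
\begin{bmatrix}a_1I_d&a_2I_d&0\\ a_3I_d&a_4I_d&0\\0&0&a_5\end{bmatrix},\qquad a_1,\dots,a_5\in\mathbb R .
$$

Let $\Theta_L$ be the set of parameters in which every $P_l$ and $Q_l$ is block scalar. Let $\Theta_*\subset\Theta_1$ consist of the pairs

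$$
P_0=\begin{bmatrix}0&0&0\\0&0&0\\0&0&\eta\end{bmatrix},\qquad
Q_0=\begin{bmatrix}cI_d&0&0\\c'I_d&0&0\\0&0&0\end{bmatrix},\qquad \eta,c,c'\in\mathbb R .
$$

**Theorem 2.** *Under Assumptions 5.1 and 5.2:*

*(a) $\Theta_L$ is invariant for every $L$;*

*(b) $\Theta_*$ is invariant for $L=1$.*

Appendix A.3 contains the proof. Part (b) is the original theorem. Part (a), which we prove on the way to it, gives an invariant subspace of dimension $10L$ whatever the value of $d$. This subspace contains the TD parameters (3) whenever each $C_l$ is a multiple of the identity.

## 6 The Same Sum Gives More RL Algorithms

The three constructions below are also those of Wang et al. (2025a). Their proofs are in Appendices A.4 and A.5.

**Residual Gradient.** The naive residual gradient method (Baird, 1995) calls for a different $Q_l$:

$$
Q_l^{\rm RG}=\begin{bmatrix}-C_l^\top&C_l^\top&0\\C_l^\top&-C_l^\top&0\\0&0&0\end{bmatrix}.
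$$

**Corollary 2 (The layers run residual gradient).** *With $Q_l^{\rm RG}$ in place of $Q_l^{\rm TD}$, Theorem 1 holds with the last factor $\phi_j$ in (4) replaced by $\phi_j-\gamma\phi_{j+1}$.*

**TD($\lambda$).** Eligibility traces call for a different mask. Let $M^\lambda_{jk}=\lambda^{j-k}$ for $0\le k\le j<n$, and let all other entries of this $(n+1)\times(n+1)$ matrix be zero.

**Corollary 3 (The layers run TD($\lambda$)).** *With $M^\lambda$ in place of $M$, Theorem 1 holds with the last factor $\phi_j$ in (4) replaced by $e_j=\sum_{k=0}^j\lambda^{j-k}\phi_k$.*

The original statement starts the trace at $e_0=0$. This should read $e_{-1}=0$, since $\lambda=0$ must give back Theorem 1.

**Average-Reward TD.** Average-reward TD (Tsitsiklis and Van Roy, 1999) calls for a memory row and two heads. Take the prompt (3) with $\gamma=1$ and append a row of zeros. Let $U$ be the upper triangular matrix of ones of size $n+1$, and put

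$$
P^{(1)}=\operatorname{diag}(0_{2d\times2d},1,0),\qquad P^{(2)}=\operatorname{diag}(0_{2d\times2d},0,1),\qquad \bar Q_l=\operatorname{diag}(Q_l^{\rm TD},0),
$$

$$
M^{(1)}=\Big(I_{n+1}-U\operatorname{diag}\big(1,\tfrac12,\dots,\tfrac1{n+1}\big)\Big)M,\qquad M^{(2)}=M .
$$

The layers are

$$
Z_{l+1}=Z_l+\frac1nW\begin{bmatrix}P^{(1)}Z_lM^{(1)}\\P^{(2)}Z_lM^{(2)}\end{bmatrix}Z_l^\top\bar Q_lZ_l. \tag{6}
$$

Here $W\in\mathbb R^{(2d+2)\times(4d+4)}$ has ones in positions $2d+1$ and $4d+4$ of its last row, counted from one, and zeros elsewhere. (The original display of $W$ is one zero row short; this is the matrix used in the original proof.)

**Theorem 3 (The layers run average-reward TD).** *Let $\bar r_j=\frac1j\sum_{k=1}^jR_k$. Under (6), the bottom right entry of $Z_l$ is $-\langle\phi_n,w_l\rangle$, where $w_0=0$ and*

$$
w_{l+1}=w_l+\frac1nC_l\sum_{j=0}^{n-1}\big(R_{j+1}-\bar r_{j+1}+\langle w_l,\phi_{j+1}-\phi_j\rangle\big)\phi_j. \tag{7}
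$$

## 7 Conclusion

The in-context TD theorem follows from the additivity of reward shaping, and the invariant set theorem follows from a change of feature coordinates. These two observations recover every theorem and corollary of Wang et al. (2025a).

The limits of the original setting remain: attention is linear and the task is policy evaluation. Theorem 2 does not show that pretraining converges to either invariant set, nor does it single out the TD parameters within those sets.

## A Proofs

### A.1 Proof of Theorem 1

In (2) we have $P_l^{\rm TD}z_j=(0,0,y_{l,j})$, so the features never change. Hence $z_j^\top Q_l^{\rm TD}z=\langle C_l\phi_j,\,x'-x\rangle$ for $z=(x,x',y)$, and layer $l$ acts on every column by

$$
y\;\longmapsto\;y+\langle u_l,\,x'-x\rangle,\qquad u_l=\frac1nC_l\sum_{j=0}^{n-1}y_{l,j}\,\phi_j. \tag{8}
$$

The first $l$ layers together therefore add $\langle s_l,x'-x\rangle$, where $s_l=\sum_{k<l}u_k$. For the columns of $Z_0$ this reads

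$$
y_{l,j}=\delta_j(s_l)\quad(j<n),\qquad y_{l,n}=-\langle s_l,\phi_n\rangle .
$$

The first identity turns $s_{l+1}=s_l+u_l$ into the recursion (4), and $s_0=0$, so $s_l=w_l$. The second identity is then the theorem. ∎

### A.2 Proof of Corollary 1

Let $q$ be the query column of $Z_0$. Its last $d+1$ entries vanish, so for any parameters (1) gives

$$
\mathrm{TF}_1(Z_0;\theta)=-\tfrac1n\,(\text{last row of }P_0)\,Z_0MZ_0^\top\,Q_0q, \tag{9}
$$

and $Q_0q$ involves only the first $d$ columns of $Q_0$. The replaced block lies outside those columns. ∎

### A.3 Proof of Theorem 2

Both sets are linear subspaces, so it suffices to show that $\Delta$ maps each into itself.

(a) Let $G=\operatorname{diag}(g,g,1)$ with $g$ as in Assumption 5.2. A matrix $A$ satisfies $GAG^\top=A$ for all such $G$ exactly when it is block scalar. Indeed, $g=-I_d$ forces the last row and column to vanish outside the corner. Single sign flips force each $d\times d$ block to be diagonal, and permutations force the diagonal entries of each block to agree. The converse holds because $gg^\top=I_d$. Thus $\Theta_L$ is the set of common fixed points of the maps

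$$
\theta\longmapsto G\cdot\theta=(GP_lG^\top,\,GQ_lG^\top)_{0\le l<L}.
$$

These are orthogonal linear maps of the parameter space.

Since $G^\top G=I$, replacing $(Z_0,\theta)$ by $(GZ_0,G\cdot\theta)$ in (1) replaces each $Z_l$ by $GZ_l$, which has the same last row. So for all $Z$ and $\theta$,

$$
\mathrm{TF}_L(GZ;G\cdot\theta)=\mathrm{TF}_L(Z;\theta),\qquad
(\nabla_\theta\mathrm{TF}_L)(GZ;G\cdot\theta)=G\cdot\nabla_\theta\mathrm{TF}_L(Z;\theta).
$$

The second identity follows from the first by the chain rule and orthogonality.

By Assumption 5.1, $\phi$ is independent of the sequence of states and rewards. Replacing $\phi$ by $g\phi$ turns $(R,Z_0,Z_0')$ into $(R,GZ_0,GZ_0')$, so these triples have the same law by Assumption 5.2. Evaluating (5) at $G\cdot\theta$ with the second triple gives

$$
\Delta(G\cdot\theta)=G\cdot\Delta(\theta).
$$

Hence, if $\theta$ is fixed by every $G$, so is $\Delta(\theta)$.

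(b) By (9), $\mathrm{TF}_1(Z_0;\theta)$ depends only on the last row of $P_0$ and the first $d$ columns of $Q_0$. Its gradient, and with it $\Delta(\theta)$, vanishes outside those entries. For $\theta\in\Theta_*$, part (a) also gives $\Delta(\theta)\in\Theta_1$. The elements of $\Theta_1$ that vanish outside those entries are exactly the elements of $\Theta_*$. ∎

### A.4 Proofs of Corollaries 2 and 3

In both cases $P_l^{\rm TD}$ is kept, so the features never change. With $Q_l^{\rm RG}$, the coefficient of $P_lz_j$ in (2) is

$$
z_j^\top Q_l^{\rm RG}z=\langle C_l(\phi_j-\gamma\phi_{j+1}),\,x'-x\rangle .
$$

With the mask $M^\lambda$, we have $Z_lM^\lambda Z_l^\top=\sum_{k\le j<n}\lambda^{j-k}z_jz_k^\top$, so that coefficient becomes

$$
\sum_{k=0}^j\lambda^{j-k}z_k^\top Q_l^{\rm TD}z=\langle C_le_j,\,x'-x\rangle .
$$

Thus (8) holds with the factor $\phi_j$ in $u_l$ replaced by $\phi_j-\gamma\phi_{j+1}$ or by $e_j$, respectively. The rest of Appendix A.1 applies word for word. ∎

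### A.5 Proof of Theorem 3

Write a column as $(x,x',y,h)$, and let $h_{l,j}$ be the last entry of column $j$ of $Z_l$. Only the last row of $W$ is nonzero, so only these entries change.

Multiplying the reward row by $U$ forms its partial sums, and the diagonal factor turns them into running means. The reward row of $Z_lM^{(1)}$ is therefore $(R_1-\bar r_1,\dots,R_n-\bar r_n,0)$. The matrix $W$ adds this to the last row of $Z_lM^{(2)}$, which is $(h_{l,0},\dots,h_{l,n-1},0)$. Since $z_j^\top\bar Q_lz=\langle C_l\phi_j,x'-x\rangle$, layer $l$ acts on every column by

$$
h\;\longmapsto\;h+\langle u_l,\,x'-x\rangle,\qquad
u_l=\frac1nC_l\sum_{j=0}^{n-1}(R_{j+1}-\bar r_{j+1}+h_{l,j})\,\phi_j .
$$

The last row starts at zero. With $s_l=\sum_{k<l}u_k$ we get

$$
h_{l,j}=\langle s_l,\phi_{j+1}-\phi_j\rangle\quad(j<n),\qquad h_{l,n}=-\langle s_l,\phi_n\rangle .
$$

The first identity turns $s_{l+1}=s_l+u_l$ into (7), and $s_0=0$, so $s_l=w_l$. The second identity is then the theorem. ∎
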